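\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Op}{\mathcal O_{\mathbb P}}
\newcommand{\sS}{\mathsf S}
\newcommand{\sC}{\mathsf C}
\newcommand{\sO}{\mathsf O}
\newcommand{\sU}{\mathsf U}
\newcommand{\dd}{\mathrm d}

\begin{document}

\title{Nonparametric inference from the total workload of several possibly unstable M/G/1 queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jacobovic and Kobzantsev (2026) showed that the job-size distribution of an M/G/1 queue can be estimated from its workload at times $0,1,\ldots,n$ at a nearly parametric rate, whatever the load. We ask what can be learned when only the \emph{sum} of the workloads of several independent queues is recorded. The number of queues, their speeds, their arrival rates and their job-size distributions are all unknown. We assume that the job sizes are continuous with finite variance, and that no speed is the sum of two or more of the others. Equal speeds are allowed.

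This single time series determines the system, up to relabeling the queues and pooling the overloaded ones. We construct an estimator that recovers each stable queue at rate $n^{-1/2}$, and each critically loaded queue and the overloaded pool at rate $n^{-1/4}$. The rates hold in probability, for distribution functions on bounded intervals. If only one unstable queue remains after pooling, it too is recovered at rate $n^{-1/2}$.

Both losses are real. Overloaded queues that start nonempty cannot be consistently distinguished from their pool. If a critical queue and a second unstable queue have job-size densities bounded below near the origin, the rate $n^{-1/4}$ cannot be improved.
\end{abstract}

\noindent Nonparametric estimation, Screening, Decompounding, Network tomography, Critical load, M/G/1 queue.

\section{Introduction}

Measurements of congestion are often aggregates. An operator may record the total backlog of a group of servers, and network tomography commonly models the delay on a route as a sum of independent link delays. One would like to infer from such data how many queues there are, which of them are saturated, and what traffic each receives.

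For one queue, the problem of estimating the job-size distribution from workloads observed at times $0,1,\ldots,n$ goes back to Hansen and Pitts \cite{HP}. Jacobovic and Kobzantsev \cite{JK} recently obtained an $L^1$-risk of order $\log n/\sqrt n$ without assuming stability. They keep only intervals at whose start the workload is too large to run out, and they ask whether comparable screening exists for queueing networks. Their result also raises the question of whether instability stays harmless once several queues are involved.

We answer both questions for independent queues observed through their total workload. Suppose that the job sizes are continuous with finite variance, and that no speed is the sum of two or more other speeds. We prove that the sum can be taken apart, and that the accuracy depends on the load $\rho$ of each queue.
\begin{itemize}
\item A queue with $\rho<1$ is recovered at rate $n^{-1/2}$, even if the total workload diverges.
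\item A queue with $\rho=1$ is recovered at rate $n^{-1/4}$.
\item The queues with $\rho>1$ are recovered as one pooled queue, at rate $n^{-1/4}$.
\end{itemize}
The combined input of all queues with $\rho\ge1$ is recovered at rate $n^{-1/2}$, so a single unstable queue costs nothing. This is the situation of \cite{JK}. With two unstable queues the picture changes. The pool cannot be split when its members start nonempty, and $n^{-1/4}$ is optimal when a critical queue and a second unstable queue have densities bounded below near zero.

The screening rule of \cite{JK} is not available here, because a large total does not keep any particular queue from emptying. We screen on increments instead. An increment that equals minus a sum of speeds certifies that every queue either drained without arrivals or was empty at both ends of the interval. Suitable patterns of such increments enclose repeated compound Poisson observations that share one hidden label, and the resulting mixture can be separated. For the lower bound we show that, away from the boundary, a long stretch of data carries only a bounded amount of information on how two queues share their traffic.

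\medskip
\noindent\textbf{Related literature.}
The closest work is \cite{JK}, from which we take the principle that screening at stopping times yields independent compound Poisson observations. Other work on workload data treats one stable queue: see \cite{HP}, Ravner, Boxma and Mandjes \cite{RBM}, Ravner \cite{Ravner}, and Nieman, Mandjes and Ravner \cite{NMR}. Our last step is decompounding, in the form due to Buchmann and Gr\"ubel \cite{BG}.

Recovery of several queues from one aggregate has been studied in stable parametric models. Baccelli, Kauffmann and Veitch \cite{BKV} recover the residual bandwidths along a product-form path from its delay distribution. Glynn and Mandjes \cite{GM} identify Jackson networks from end-to-end records. They show in particular that the total population determines the number of nodes and their loads, and their use of isolated customers is a form of screening. Nonparametric delay tomography typically uses joint measurements on several routes; see Chen, Cao and Bu \cite{CCB}. We are not aware of an earlier nonparametric result that separates possibly unstable queues from their sum.

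The identification of mixtures from repeated measurements is studied in \cite{HZ,VS}. We use Prony's method with Hankel determinants, as in Lindsay \cite{Lindsay}. Rates governed by the number of regenerations are familiar for null recurrent chains \cite{KT}, where the target is a local feature of the dynamics. Here the target affects all $n$ increments, so the slower rate needs a separate explanation. Its proof integrates by parts in the jump sizes, a device that goes back to Bismut \cite{Bismut}.

\medskip
\noindent\textbf{Organization of the paper.}
Section~\ref{sec:problem} describes the model, Section~\ref{sec:construction} the estimator, and Section~\ref{sec:results} the results. The upper bounds are proved in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:discussion} discusses limitations.

\medskip
\noindent\textbf{Notation.}
We write $a^+=\max(a,0)$ and denote convolution by $*$. The relation $V_n=\Op(b_n)$ means that $V_n/b_n$ is bounded in probability. \emph{With high probability} means with probability tending to one. The constant $C$ may change from line to line and may depend on the system, but not on $n$.

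\section{Problem description}\label{sec:problem}

Let $J^1,\ldots,J^d$ be independent compound Poisson processes. The $i$th has rate $\lambda_i>0$, job-size distribution $B_i$ and L\'evy measure $\nu_i=\lambda_iB_i$. Queue $i$ has speed $r_i>0$ and initial workload $x_i\ge0$. Its workload $W^i$ is the Skorokhod reflection at zero of $x_i+J^i_t-r_it$. The data are
\[
W_k\equiv W^1_k+\cdots+W^d_k,\qquad k=0,1,\ldots,n.
\]
The number $d$ and all the parameters are unknown. We call $(k,k+1]$ \emph{step $k$} and put $Y_k=W_{k+1}-W_k$.

\begin{assumption}\label{as:B}
Each $B_i$ is continuous, $B_i(0)=0$, and $\sigma_i^2\equiv\int y^2\,\nu_i(\dd y)<\infty$.
\end{assumption}

\begin{assumption}\label{as:r}
No $r_i$ is the sum of the speeds of two or more other queues.
\end{assumption}

Assumption~\ref{as:r} holds for almost every vector of speeds. It also holds when all speeds are equal, as they are when workloads are measured as waiting times. Several queues may have identical parameters.

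The load of queue $i$ is $\rho_i=r_i^{-1}\int y\,\nu_i(\dd y)$. Let $\sS$, $\sC$ and $\sO$ be the sets of \emph{stable} ($\rho_i<1$), \emph{critical} ($\rho_i=1$) and \emph{overloaded} ($\rho_i>1$) queues. The queues in $\sU=\sC\cup\sO$ are \emph{unstable}. For a set $A$ of queues, $r_A$, $\lambda_A$, $\nu_A$ and $x_A$ denote sums over $A$, and $Q_A$ is the law of $\sum_{i\in A}J^i_1$. The \emph{reduced system} is obtained by replacing the overloaded queues, if there are any, by one queue with parameters $(r_\sO,\nu_\sO,x_\sO)$.

The stationary distribution, on which \cite{HP} is based, is not enough even when it exists. An M/M/1 queue with unit speed and rates $\lambda<\mu$ has stationary workload transform
\[
z\mapsto\frac{(\mu-\lambda)(\mu+z)}{\mu(\mu-\lambda+z)}.
\]
Hence two queues with $(\lambda,\mu)=(2,3),(2,4)$ have the same stationary total as two queues with $(\lambda,\mu)=(1,3),(3,4)$. An estimator must use the dependence between observations.

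\section{Estimator construction}\label{sec:construction}

If an operation below is undefined, the estimator returns an empty list. This will have vanishing probability.

\subsection{Decompounding}

Let $Q$ be a subprobability measure on $[0,\infty)$ with $Q\{0\}>0$, and let $G$ be the restriction of $Q/Q\{0\}$ to $(0,\infty)$. Following \cite{BG}, define
\begin{equation}\label{eq:decomp}
\lambda[Q]=-\log Q\{0\},\quad
\nu[Q]=\sum_{j\ge1}\frac{(-1)^{j-1}}{j}G^{*j},\quad
Q^{-1}=\frac1{Q\{0\}}\sum_{j\ge0}(-1)^jG^{*j}.
\end{equation}
The series converge on bounded intervals, since $\int e^{-\tau y}G(\dd y)<1$ for large $\tau$. We have $Q*Q^{-1}=\delta_0$, $\lambda[Q_A]=\lambda_A$ and $\nu[Q_A]=\nu_A$.

The \emph{monotone version} of a function $F$ on $[0,\infty)$ is $y\mapsto\min\{1,\sup_{u\le y}F(u)^+\}$. Passing to it does not increase the uniform distance to a distribution function.

Let $F_i(u)$ be the probability that queue $i$, started empty, has workload at most $u$ at time $1$. Then
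\begin{equation}\label{eq:F}
F_i(u)=e^{-\lambda_i}\sum_{j\ge0}\frac1{j!}\int f_j\,\dd\nu_i^{\otimes j},
\end{equation}
where $f_j(y_1,\ldots,y_j)$ is the same probability when jobs of sizes $y_1,\ldots,y_j$ arrive at independent uniform times. This formula also makes sense for signed measures, and we use it for plug-in estimates.

\subsection{Data transformation and screening}

Let $\mathcal A_1$ be the set of values taken more than $n^{3/4}$ times by $-Y_0,\ldots,-Y_{n-1}$. Its minimum estimates $r_\sU$, and its maximum estimates the sum of all speeds. Put
\[
X_k=Y_k+\min\mathcal A_1 ,
\]
and let $\mathcal A_2$ be the set of positive values taken more than $n^{1/4}$ times by the $X_k$.

The screening uses a \emph{marker} $a\in\mathbb R$. The marker $0$ will isolate the unstable queues as a group. For $v>0$, the marker $-v$ will add one stable queue of speed $v$ to this group, and the marker $v$ will remove one critical queue of speed $v$ from it. Given $a$, set
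\[
D=\begin{cases}1,&a=0,\\ \lfloor\max\mathcal A_1/|a|\rfloor,&a\ne0,\end{cases}
\qquad m=4D+1,\qquad
s_n=\begin{cases}n,&a\le0,\\ \sqrt n,&a>0.\end{cases}
\]
We look for the marker at every second step and read the steps in between:
\[
E_{k,j}=\{X_k=X_{k+2}=\cdots=X_{k+2j}=a\},\qquad U_{k,l}=X_{k+2l-1}-a .
\]
Draw $z$ uniformly from $[1,2]$, once and independently of the data. For $0\le y\le\infty$ define
\begin{align*}
T_j&=\sum_{k=2}^{n-m}H_k\one_{E_{k,j}}\prod_{l=1}^je^{-zU_{k,l}},&&0\le j<2D,\\
T_j(y)&=\sum_{k=2}^{n-m}H_k\one_{E_{k,j+1}}\one_{\{0\le U_{k,j+1}\le y\}}\prod_{l=1}^je^{-zU_{k,l}},&&0\le j<D .
\end{align*}
For $a\ge0$ the weights are $H_k=1$. For $a=-v<0$ they are
\begin{equation}\label{eq:H}
H_k=\one_{\{X_{k-2}=0\}}\,\widehat\phi(X_{k-1}),\qquad
\widehat\phi(x)=\one_{\{x\ge0\}}\bigl(1-\widehat Q_\sU^{-1}[0,mv-x]\bigr),
\end{equation}
where $\widehat Q_\sU$ is obtained first, from the marker $0$. The signed weight $\widehat\phi$ stands in for the indicator that the stable workload exceeds $mv$. That event is hidden by the input to the unstable queues.

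For $a>0$ we also use $T_j^{\log}$, defined as $T_j$ with $H_k=k^{-1/2}/\log n$. Finally, let $K_n=\#\{k<n:X_k=0\}$.

\subsection{Separating the mixture}\label{sec:prony}

Let $\widehat\kappa$ be the largest $\kappa\le D$ with $|\det(T_{j+l}/s_n)_{0\le j,l<\kappa}|>s_n^{-1/4}$. Solve
\[
T_{\widehat\kappa+l}+\sum_{j<\widehat\kappa}b_jT_{j+l}=0,\qquad 0\le l<\widehat\kappa,
\]
and let $\widehat\theta_1,\ldots,\widehat\theta_{\widehat\kappa}$ be the roots of $x^{\widehat\kappa}+\sum_jb_jx^j$, required to be real and distinct. Let $\sum_{j<\widehat\kappa}c_{tj}x^j$ be the polynomial equal to $1$ at $\widehat\theta_t$ and to $0$ at the other roots. Put
\[
\Omega_t=\sum_jc_{tj}T_j,\qquad
\Omega_t(y)=\sum_jc_{tj}T_j(y),\qquad
\Omega_t^{\log}=\sum_jc_{tj}T_j^{\log}.
\]
Let $\widehat\alpha_t=\Omega_t(\infty)/\Omega_t$. Let $\widehat Q_t$ be the measure whose distribution function is the monotone version of $\Omega_t(\cdot)/\Omega_t(\infty)$.

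\subsection{The list of queues}\label{sec:list}

\emph{The unstable group.} The marker $0$ gives one measure, which we call $\widehat Q_\sU$. Let $(\widehat\lambda_\sU,\widehat\nu_\sU)=(\lambda[\widehat Q_\sU],\nu[\widehat Q_\sU])$.

\smallskip
\emph{Stable queues.} Go through the positive elements $v$ of $\mathcal A_1-\min\mathcal A_1$ in increasing order. Skip $v$ if it is the total speed of a set of queues already listed. Otherwise use the marker $-v$. For each $t$, list a stable queue with speed $v$ and parameters
\[
\widehat\lambda_t=\lambda[\widehat Q_t]-\widehat\lambda_\sU,\qquad
\widehat\nu_t=\nu[\widehat Q_t]-\widehat\nu_\sU .
\]
With $\widehat F_t$ the plug-in version of \eqref{eq:F}, its number of copies is the integer nearest to
\begin{equation}\label{eq:multS}
\frac{\Omega_t}{K_n\,\widehat\alpha_t\,[1-\widehat F_t(mv)]}.
\end{equation}

\emph{Critical queues.} Go through the elements $v$ of $\mathcal A_2$ in decreasing order. Skip $v$ if $v'-v\in\mathcal A_1-\min\mathcal A_1$ for an earlier $v'$ that was not skipped. Otherwise use the marker $v$. For each $t$, list a critical queue with speed $v$ and parameters
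\[
\widehat\lambda_t=\widehat\lambda_\sU-\lambda[\widehat Q_t],\qquad
\widehat\nu_t=\widehat\nu_\sU-\nu[\widehat Q_t].
\]
Its number of copies is the integer nearest to
\begin{equation}\label{eq:multC}
\frac{n\,v\sqrt{2\pi}\;\Omega_t^{\log}}{K_n\,\widehat\sigma_t\,e^{\widehat\lambda_t}\widehat F_t(0)} .
\end{equation}
Here $\widehat\sigma_t^2=V_n(\widehat Q_\sU)-V_n(\widehat Q_t)$, where
\[
V_n(Q)=\int_0^{n^{1/16}}2y\,(1-Q[0,y])\,\dd y-\Bigl(\int_0^{n^{1/16}}(1-Q[0,y])\,\dd y\Bigr)^2 .
\]

\emph{The overloaded pool.} Subtract the listed critical queues from $(\min\mathcal A_1,\widehat\lambda_\sU,\widehat\nu_\sU)$. If a positive speed remains, list the remainder as an overloaded queue.

\smallskip
If the list has exactly one unstable queue, replace its parameters by $(\widehat\lambda_\sU,\widehat\nu_\sU)$. For every listed queue put $\widehat B(y)=\widehat\nu(0,y]/\widehat\lambda$.

\section{Main results}\label{sec:results}

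\begin{theorem}\label{thm:upper}
Fix a system satisfying Assumptions~\ref{as:B} and~\ref{as:r}, with arbitrary loads and initial workloads. With high probability, the listed queues can be matched one-to-one with those of the reduced system so that all speeds and all classes (stable, critical, overloaded) are correct. The matching can be chosen so that, for every $w>0$,
\[
|\widehat\lambda_i-\lambda_i|+\sup_{y\le w}|\widehat B_i(y)-B_i(y)|=
\begin{cases}
\Op(n^{-1/2})&\text{if queue $i$ is stable},\\
\Op(n^{-1/4})&\text{if queue $i$ is unstable}.
\end{cases}
\]
The errors of $\widehat\lambda_\sU$ and of $\widehat\nu_\sU(0,y]$, uniformly in $y\le w$, are $\Op(n^{-1/2})$. In particular, if the reduced system has at most one unstable queue, all its queues are estimated at rate $n^{-1/2}$.
\end{theorem}

The next theorem shows why the target has to be the reduced system.

\begin{theorem}\label{thm:pool}
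Suppose that $x_i>0$ for all $i\in\sO$. The system and its reduced version can be coupled so that, with positive probability, their total workloads agree at all times. This probability tends to one as $\min_{i\in\sO}x_i\to\infty$. Hence no sequence of statistics converges in probability to different constants under the two systems.
\end{theorem}

The rate $n^{-1/2}$ could not be improved even if all jobs were observed. To see that $n^{-1/4}$ is also sharp, suppose that
\begin{equation}\label{eq:overlap}
\rho_1=1,\qquad\rho_2\ge1,\qquad \nu_i(\dd y)\ge3c\,\dd y\ \text{ on }(0,\eta),\quad i=1,2,
\end{equation}
for some $c,\eta>0$. Exponential job sizes, for instance, satisfy the last condition for every $\eta$ and a suitable $c$. Fix $w\in(0,\eta)$ and a function $h$ vanishing outside $(0,\eta)$ such that
\[
|h|\le c,\qquad\int h(y)\,\dd y=\int yh(y)\,\dd y=0,\qquad\int_0^wh(y)\,\dd y\ne0 .
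\]
For $|\varepsilon|<1$ let $\nu_1^\varepsilon=\nu_1+\varepsilon h\,\dd y$ and $\nu_2^\varepsilon=\nu_2-\varepsilon h\,\dd y$, and leave everything else unchanged. Arrival rates and loads do not depend on $\varepsilon$. Write $B_i^\varepsilon$ for the job-size distributions and $P^n_\varepsilon$ for the law of $(W_0,\ldots,W_n)$.

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{as:B} and \eqref{eq:overlap}, for all $n\ge1$ and $\varepsilon,\varepsilon'\in(-1,1)$,
\begin{equation}\label{eq:TV}
\|P^n_\varepsilon-P^n_{\varepsilon'}\|_{\rm TV}\le Cn^{1/4}|\varepsilon-\varepsilon'|.
\end{equation}
Let $i\in\{1,2\}$ and $L\ge1$, and let $\mathcal B_n$ be any list of at most $L$ numbers computed from the data, possibly with randomization. Then the set of $\varepsilon$ for which
\[
n^{1/4}\operatorname{dist}\bigl(B_i^\varepsilon(w),\mathcal B_n\bigr)\to0\quad\text{in $P^n_\varepsilon$-probability}
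\]
has Lebesgue measure zero.
\end{theorem}

\begin{remark}
In Theorem~\ref{thm:lower} only the scalar $\varepsilon$ is unknown. The slow rate is therefore caused neither by the nonparametric model nor by the unknown number of queues. Allowing lists shows that it is not caused by labeling either. Like Theorem~\ref{thm:upper}, the last assertion concerns fixed systems, so the two can be compared directly.
\end{remark}

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

\subsection{Outline of the proof}

We first show what an exact value of $Y_k$ certifies. We then count the times at which the relevant queues are empty, and show that the windows following these times behave like independent samples. This gives a mixture representation of $T_j$ and $T_j(y)$ with error $\Op(\sqrt{s_n})$. The remaining operations preserve the rate.

\subsection{Quiet steps}

Queue $i$ \emph{drains} in step $k$ if $W^i_k\ge r_i$ and it has no arrival in that step. It \emph{rests} if $W^i_k=W^i_{k+1}=0$. A step is \emph{quiet} if every queue drains or rests. In that case $Y_k=-r_A$, where $A$ is the set of draining queues.

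\begin{lemma}\label{lem:quiet}
Exclude the at most $d$ steps $k$ with $0<x_i-r_ik<r_i$ for some $i$. Almost surely, the increments in the remaining steps that are not quiet are distinct, and none of them has the form $-r_A$.
\end{lemma}

\begin{proof}
Condition on the arrival epochs. Let $\mathcal J^i_k$ be the set of jobs that have arrived so far in the busy period of queue $i$ in progress at time $k$. It is empty if $W^i_k=0$. Let $\Gamma$ be the countable additive group generated by the $x_i$, the $r_i$, and the products of speeds with arrival epochs. Then $W^i_k$ is the total size of the jobs in $\mathcal J^i_k$ plus an element of $\Gamma$. Hence $Y_k\in L_k+\Gamma$, where $L_k$ is a linear form in the job sizes with coefficients in $\{-1,0,1\}$.

If $L_k$ is the zero form, then $\mathcal J^i_k=\mathcal J^i_{k+1}$ for all $i$. If this set is nonempty, queue $i$ drains. If it is empty, either $W^i_k=0$ and the queue rests, or $W^i_k=x_i-r_ik>0$ and the queue drains unless the step is excluded. So $L_k\ne0$ in every step under consideration. A job has coefficient $1$ in at most one $L_k$ and coefficient $-1$ in at most one. The nonzero forms $L_k$ are therefore distinct.

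The job sizes are independent and have no atoms. Almost surely, none of the countably many nonzero forms with integer coefficients takes a value in $\Gamma$. Apply this to $L_k$ and to $L_k-L_l$.
\end{proof}

For a set $A$ of queues define
\[
\gamma_A=\prod_{i\notin A}F_i(0),\quad
\beta_A=e^{-\lambda_A}\gamma_A,\quad
\alpha_A=\beta_A\gamma_A,\quad
\theta_A=\alpha_A\int e^{-zu}Q_A(\dd u).
\]

\begin{lemma}\label{lem:product}
Suppose that $x_i\ge(2j+1)r_i$ for $i\in A$ and $x_i=0$ otherwise. For bounded measurable $g_1,\ldots,g_j$,
\[
\E\Bigl[\one_{\{Y_0=Y_2=\cdots=Y_{2j}=-r_A\}}\prod_{l=1}^jg_l(Y_{2l-1}+r_A)\Bigr]
=\beta_A\,\alpha_A^j\prod_{l=1}^j\int g_l\,\dd Q_A .
\]
\end{lemma}

\begin{proof}
The queues in $A$ are not reflected before time $2j+1$ and cannot rest. By Lemma~\ref{lem:quiet}, the event therefore says that in each even step the queues in $A$ drain and all others rest. Equivalently, the queues in $A$ have no arrivals in these $j+1$ steps, and the others are empty at times $1,\ldots,2j+1$. This has probability $e^{-(j+1)\lambda_A}\gamma_A^{2j+1}=\beta_A\alpha_A^j$. On this event, $Y_{2l-1}+r_A$ is the input to $A$ in step $2l-1$. These inputs have law $Q_A$ and are independent of each other and of the event.
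\end{proof}

\subsection{Counting empty times}

Let $I_k$ indicate that all stable queues are empty at time $k$. For $i\in\sC$ let $I^i_k=I_k\one_{\{W^i_k=0\}}$. Put
\[
N_n=\sum_{k\le n}I_k,\qquad N^i_n=\sum_{k\le n}I^i_k,\qquad
p_\sS=\prod_{j\in\sS}(1-\rho_j),\qquad
c_i=\frac{p_\sS\,\sigma_i}{r_i\sqrt{2\pi}} .
\]

\begin{lemma}\label{lem:counts}
\begin{enumerate}
\item[(i)] If $\rho_i\ge1$, then $\Prob(W^i_k\le y)\le C(1+y)/\sqrt{k+1}$ for all $k,y\ge0$. The constant depends only on $r_i$ and on upper bounds for $\lambda_i$ and $\sigma_i$.
\item[(ii)] $N_n/n\to p_\sS$ in probability.
\item[(iii)] For $i\in\sC$, both $N^i_n/\sqrt n$ and its reciprocal are $\Op(1)$, and
\[
\frac1{\log n}\sum_{k=1}^nk^{-1/2}I^i_k\to c_i\quad\text{in probability}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By the ballot theorem \cite{Takacs}, queue $i$ started empty is empty at time $t$ with probability
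\[
p_i(t)=\E\bigl(1-J^i_t/(r_it)\bigr)^+ .
\]
If $\rho_i<1$, then $p_i(t)\to1-\rho_i$. If $\rho_i\ge1$, then $p_i(t)\le\sigma_i/(r_i\sqrt t)$. If $\rho_i=1$, the central limit theorem and uniform integrability give $p_i(t)\sim\sigma_i/(r_i\sqrt{2\pi t})$.

(i) By monotonicity we may take $x_i=0$. Then $W^i_t$ has the law of $\sup_{s\le t}(J^i_s-r_is)$. Let $\tau(y)$ be the first time $J^i_s-r_is$ exceeds $y$. A workload of at most $r_i$ vanishes after one time unit without arrivals, so
\[
\Prob(\tau(r_i)>t)\le e^{\lambda_i}p_i(t+1),\qquad \E\min(\tau(r_i),k)\le C\sqrt k .
\]
The time $\tau(y)$ is at most a sum of $1+\lfloor y/r_i\rfloor$ copies of $\tau(r_i)$. Truncate each copy at $k$ and apply Markov's inequality.

(ii) The times with $I_k=1$ form a delayed renewal process, with renewal sequence $\prod_{j\in\sS}p_j(k)\to p_\sS$. Likewise, the times with $I^i_k=1$ have renewal sequence $u_k\sim c_ik^{-1/2}$. Both sequences have infinite sum, so both processes are recurrent. Their delays are almost surely finite. Indeed, started empty, the queues concerned exceed their prescribed initial workloads at time $1$ with positive probability, and they still return to the empty state. Monotonicity in the initial state then applies. The renewal law of large numbers gives (ii).

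(iii) A finite delay does not affect the assertions, so we take it to be zero. We have $\E N^i_n\le C\sqrt n$. Let $\tau$ be an interrenewal time. Wald's identity for the times truncated at $n$ gives $\E\min(\tau,n)\sum_{k<n}u_k\le2n$. Hence
\[
\Prob(N^i_n\le M)\le\frac Mn\,\E\min(\tau,n)\le\frac{CM}{\sqrt n}.
\]
The last assertion is a logarithmic average of the kind studied in \cite{CE}. The sum $V=\sum_{k=1}^nk^{-1/2}I^i_k$ satisfies $\E V\sim c_i\log n$ and
\[
\E V^2=2\sum_{k<l\le n}(kl)^{-1/2}u_ku_{l-k}+\mathcal O(1).
\]
The terms with $l\le2k$ contribute $\mathcal O(\log n)$. In the others $l-k>k$ and $l^{-1/2}\le(l-k)^{-1/2}$, so they contribute at most $(\E V)^2$. Thus $\operatorname{Var}V=\mathcal O(\log n)$.
\end{proof}

\subsection{Embedded independent samples}

Fix $m$ and put $\xi_k=(Y_k,\ldots,Y_{k+m-1})$. Let $\E^A$ refer to the system started with workload $mr_j$ for $j\in A$ and $0$ otherwise.

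\begin{lemma}\label{lem:iid}
Let $f$ and $u$ be measurable functions on $\mathbb R^m$, with $f$ bounded, and put $f_y=f\one_{\{u\le y\}}$. Uniformly in $y\le\infty$,
\begin{align*}
\sum_{k\le n}I_kf_y(\xi_k)&=N_n\,\E^{\sU}f_y(\xi_0)+\Op(n^{1/2}),\\
\sum_{k\le n}I^i_kf_y(\xi_k)&=N^i_n\,\E^{\sU\setminus\{i\}}f_y(\xi_0)+\Op(n^{1/4}),\qquad i\in\sC .
\end{align*}
Moreover, $(\log n)^{-1}\sum_{k=1}^nk^{-1/2}I^i_kf(\xi_k)\to c_i\,\E^{\sU\setminus\{i\}}f(\xi_0)$ in probability.
\end{lemma}

\begin{proof}
Let $(A,I'_k,s)$ be $(\sU,I_k,n)$ in the first case and $(\sU\setminus\{i\},I^i_k,\sqrt n)$ in the second. Let $\xi_k^\circ$ be the increments produced by the actual arrivals in $(k,k+m]$ from the initial state of $\E^A$. If $I'_k=1$, then $\xi_k=\xi^\circ_k$ unless $W^j_k<mr_j$ for some $j\in A$. By Lemma~\ref{lem:counts}(i) and independence of the queues, $\Prob(I'_k=1,\,\xi_k\ne\xi_k^\circ)$ is $\mathcal O(k^{-1/2})$ in the first case and $\mathcal O(k^{-1})$ in the second. We may therefore replace $\xi_k$ by $\xi^\circ_k$ in all three assertions.

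Fix a residue class of $k$ modulo $m$, and set $I'_k=1$ for $k>n$. The successive $k$ in this class with $I'_k=1$ are stopping times, and their windows do not overlap. The corresponding $\xi^\circ_k$ are thus independent with the law of $\xi_0$ under $\E^A$; this is the argument of \cite[Lemma~2]{JK}.

For a bounded class $\{f_y\}$ of this form, the supremum over $y$ of a centered sum of $M$ independent terms has expectation at most $C\sqrt M$ \cite[Theorem~2.14.1]{vdVW}. This supremum is a submartingale in $M$. By Doob's inequality, its maximum over $M\le M_0$ exceeds $t$ with probability at most $C\sqrt{M_0}/t$. Since the number of terms is $\Op(s)$, summing over the residue classes gives the first two assertions.

The variables $k^{-1/2}I^i_k[f(\xi_k^\circ)-\E^Af(\xi_0)]$ are centered and uncorrelated at lags of at least $m$. Their sum has variance at most $C\sum_kk^{-1}\Prob(I^i_k=1)<\infty$. Lemma~\ref{lem:counts}(iii) now gives the last assertion.
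\end{proof}

\subsection{The mixture representation}

Call $k$ \emph{exceptional} if it is excluded in Lemma~\ref{lem:quiet}, if an overloaded queue is empty at time $k$, or if two critical queues are empty at time $k$. Overloaded workloads tend to infinity almost surely. By Lemma~\ref{lem:counts}(i), there are $\Op(\log n)$ exceptional $k\le n$, and the sum of $k^{-1/2}$ over exceptional $k\ge1$ is almost surely finite. Also, there are $\Op(\sqrt n)$ times $k\le n$ at which some unstable queue is empty.

\begin{lemma}\label{lem:values}
With high probability, $\mathcal A_1=\{r_\sU+r_A:A\subseteq\sS\}$ and
\[
\{r_i:i\in\sC\}\subseteq\mathcal A_2\subseteq\{r_i-r_A:i\in\sC,\ A\subseteq\sS\}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:quiet}, any value occurs in at most $d+1$ steps that are not quiet. In a quiet step with no unstable queue resting, $-Y_k=r_\sU+r_A$ for some $A\subseteq\sS$. The other quiet steps number $\Op(\sqrt n)$. In those that are not exceptional, $Y_k+r_\sU=r_i-r_A$ with $i\in\sC$ and $A\subseteq\sS$.

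Conversely, let $A\subseteq\sS$. Under $\E^\sU$ with $m=2$, there is positive probability that step $1$ is quiet with draining set $\sU\cup A$. By Lemmas~\ref{lem:counts} and~\ref{lem:iid}, the value $r_\sU+r_A$ occurs of order $n$ times. Similarly, $Y_k+r_\sU=r_i$ at least $N^i_n\beta_{\sU\setminus\{i\}}+\Op(n^{1/4})$ times. Comparing these counts with $n^{3/4}$ and $n^{1/4}$ proves the lemma.
\end{proof}

From now on we may take $X_k=Y_k+r_\sU$, and $D$ and $m$ are deterministic for each marker. To each marker we attach sets $A$ and weights $\omega_A$:
\[
\begin{array}{lll}
\text{marker}&\text{sets }A&\text{weight }\omega_A\\[2pt]\hline\\[-10pt]
0&\sU&N_n\beta_\sU\\[2pt]
-v,\ v\text{ a stable speed}\quad&\sU\cup\{i\},\ i\in\sS,\ r_i=v\quad&N_n\beta_\sU\,\alpha_A[1-F_i(mv)]\\[2pt]
v,\ v\text{ a critical speed}&\sU\setminus\{i\},\ i\in\sC,\ r_i=v&N^i_n\beta_A
\end{array}
\]
In each case there are at most $D$ sets. Since $F_i(mv)<1$, Lemma~\ref{lem:counts} shows that $\omega_A/s_n$ and its reciprocal are $\Op(1)$.

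\begin{lemma}\label{lem:mixture}
Consider one of these markers. If it is negative, assume that $\sup|\widehat\phi-\phi|=\Op(n^{-1/2})$, where $\phi$ is given by \eqref{eq:H} with $Q_\sU$ in place of $\widehat Q_\sU$. Then, uniformly in $y$,
\[
T_j=\sum_A\omega_A\theta_A^j+\Op(\sqrt{s_n}),\qquad
T_j(y)=\sum_A\omega_A\theta_A^j\,\alpha_AQ_A[0,y]+\Op(\sqrt{s_n}).
\]
For a positive marker, $T^{\log}_j\to\sum_Ac_i\beta_A\theta_A^j$ in probability, where $A=\sU\setminus\{i\}$.
\end{lemma}

\begin{proof}
The increments are bounded below, so all summands are bounded once $\widehat\phi$ is replaced by $\phi$. That replacement costs $\Op(\sqrt n)$.

\emph{Marker $0$.} Apart from $\Op(\sqrt n)$ steps, $X_k=0$ means that step $k$ is quiet and all unstable queues drain. Then no stable queue drains, so $I_k=1$. We may thus insert the factor $I_k$ and apply Lemmas~\ref{lem:iid} and~\ref{lem:product}.

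\emph{Marker $v>0$.} Let $X_k=v$ with $k$ not exceptional. The step is quiet, and exactly one unstable queue $i$ rests, which is critical. If $A'$ is the set of draining stable queues, then $r_i=v+r_{A'}$. Since $v$ is the speed of a critical queue, Assumption~\ref{as:r} forces $A'=\emptyset$. Hence $I^i_k=1$ for exactly one $i\in\sC$, and $r_i=v$. Insert the factor $\sum_{i\in\sC:\,r_i=v}I^i_k$ and apply the same two lemmas. This also gives the limit of $T_j^{\log}$.

\emph{Marker $-v<0$.} As in the first case, $X_{k-2}=0$ allows us to insert $I_{k-2}$. By Lemma~\ref{lem:iid}, it remains to compute the expectation under $\E^\sU$ of the summand with $k=2$. The event $X_0=0$ has probability $\beta_\sU$ and leaves the stable queues empty. Then
\[
X_1=J+\sum_{i\in\sS}W^i_2,
\]
where $J$ is the input to the unstable queues in step $1$. These queues are not reflected in the window, so $J$ is independent of the stable queues and of all other factors of the summand. For $u\ge0$,
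\[
\E\,\phi(J+u)=1-(Q_\sU*Q_\sU^{-1})[0,mv-u]=\one_{\{u>mv\}} .
\]
We may therefore replace $\phi(X_1)$ by the indicator of $\sum_{i\in\sS}W^i_2>mv$.

By Lemma~\ref{lem:quiet} and Assumption~\ref{as:r}, $X_2=-v$ means that one stable queue $i$ of speed $v$ drains in step $2$ and the other stable queues rest. Thus the summand vanishes unless, for one such $i$, we have $W^i_2>mv$ and the other stable queues are empty at time $2$. With $A=\sU\cup\{i\}$, this has conditional probability $[1-F_i(mv)]\gamma_A$. Lemma~\ref{lem:product} applies from time $2$ on, and $\gamma_A\beta_A=\alpha_A$ gives the stated weight.
\end{proof}

\subsection{Error bounds}

\begin{lemma}\label{lem:decomp}
Let $\widehat Q$ be a subprobability measure with $\sup_y|(\widehat Q-Q_A)[0,y]|\le\delta$, and fix $w$. For small $\delta$, the number $\lambda[\widehat Q]$ and the distribution functions of $\nu[\widehat Q]$ and $\widehat Q^{-1}$ on $[0,w]$ are within $C\delta$ of their values for $Q_A$. Both measures have total variation at most $C$ on $[0,w]$.
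\end{lemma}

\begin{proof}
We use the weighted norm of \cite{BG}. The claim for $\lambda$ follows by taking $y=0$. Let $G$ and $\widehat G$ be as in \eqref{eq:decomp}, and choose $\tau>0$ with $\int e^{-\tau y}G(\dd y)\le1/4$. For small $\delta$ the same integral for $\widehat G$ is at most $1/2$. With $\|\mu\|=\sup_ye^{-\tau y}|\mu[0,y]|$, telescoping gives
\[
\|\widehat G^{*j}-G^{*j}\|\le j2^{1-j}\|\widehat G-G\|\le Cj2^{-j}\delta,
\qquad \widehat G^{*j}[0,w]\le e^{\tau w}2^{-j}.
\]
Sum over $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Separation.} Fix a marker from the table. Group its sets $A$ into types $t=1,\ldots,\kappa$ according to $Q_A$. Queues of one type have the same speed and L\'evy measure, so $\alpha_A$ and $\theta_A$ depend only on the type.

The function $z\mapsto\theta_A$ is analytic on $(0,\infty)$. It determines $\alpha_A$, by letting $z\downarrow0$, and hence $Q_A$. The $\theta_t$ are therefore distinct for all but finitely many $z\in[1,2]$. Condition on a value of $z$ for which this holds for every marker.

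Let $\omega_t$ be the total weight of type $t$. By Lemma~\ref{lem:mixture}, the Hankel determinant of order $\kappa$ in Section~\ref{sec:prony} equals
\[
\prod_t\frac{\omega_t}{s_n}\prod_{t<t'}(\theta_t-\theta_{t'})^2+\Op(s_n^{-1/2}),
\]
while those of higher order are $\Op(s_n^{-1/2})$. Hence $\widehat\kappa=\kappa$ with high probability.

Without the error terms, the linear system gives the polynomial $\prod_t(x-\theta_t)$, and then $\Omega_t=\omega_t$ and $\Omega_t(y)=\omega_t\alpha_tQ_t[0,y]$. With probability arbitrarily close to one, the $\omega_t/s_n$ lie in a fixed compact subset of $(0,\infty)$. There the Hankel matrix is invertible and the roots are simple and real, so all these operations are locally Lipschitz. After relabeling,
\begin{equation}\label{eq:sep}
\Bigl|\frac{\Omega_t}{\omega_t}-1\Bigr|+|\widehat\alpha_t-\alpha_t|+\sup_y|(\widehat Q_t-Q_t)[0,y]|=\Op(s_n^{-1/2}).
\end{equation}

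\emph{Rates.} Apply \eqref{eq:sep} first to the marker $0$. Lemma~\ref{lem:decomp} gives the claim for $(\widehat\lambda_\sU,\widehat\nu_\sU)$, and also the hypothesis on $\widehat\phi$ in Lemma~\ref{lem:mixture}. So \eqref{eq:sep} holds for all markers. Now use Lemma~\ref{lem:decomp} together with $\nu_{\sU\cup\{i\}}=\nu_\sU+\nu_i$ and $\nu_{\sU\setminus\{i\}}=\nu_\sU-\nu_i$. Stable types are estimated at rate $n^{-1/2}$ and critical types at rate $n^{-1/4}$.

\emph{Multiplicities.} In \eqref{eq:F}, each $f_j$ takes values in $[0,1]$, is nonincreasing in each argument, and vanishes if an argument exceeds $u+v$. Replacing one factor of the product measure at a time and using Lemma~\ref{lem:decomp} shows that $\widehat F_t(u)$ is consistent.

The variance of $Q_A$ is $\sum_{i\in A}\sigma_i^2$, and $V_n(Q_A)$ converges to it. By \eqref{eq:sep}, replacing $Q_A$ by its estimate changes $V_n$ by $\Op(n^{-1/8})$. So $\widehat\sigma_t$ is consistent.

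The expansion of $T_0$ for the marker $0$ gives $K_n=N_n\beta_\sU+\Op(\sqrt n)$. Hence \eqref{eq:multS} converges in probability to the number $M_t$ of queues of type $t$. For a critical type containing queue $i$, Lemma~\ref{lem:mixture} gives
\[
\Omega^{\log}_t\to M_t\,c_i\,\beta_{\sU\setminus\{i\}}=M_t\,\frac{p_\sS\,\sigma_i}{v\sqrt{2\pi}}\,\beta_\sU\,e^{\lambda_i}F_i(0).
\]
Since $K_n/n\to p_\sS\beta_\sU$, the ratio \eqref{eq:multC} also converges to $M_t$. All multiplicities are thus correct with high probability.

\emph{Choice of markers.} We check by induction that Section~\ref{sec:list} uses exactly the markers in the table. Consider a positive value $v=r_A$ with $A\subseteq\sS$, and suppose that the list consists of the stable queues slower than $v$. If $v$ is not a stable speed, all queues in $A$ are listed and $v$ is skipped. If it is a stable speed, Assumption~\ref{as:r} prevents it from being skipped.

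By Lemma~\ref{lem:values}, an element of $\mathcal A_2$ that is not a critical speed equals $r_i-r_A$ for a larger critical speed $r_i$. It is therefore skipped. By Assumption~\ref{as:r}, a critical speed has no such form and is not skipped.

The claim for the pool follows by subtraction, and the claims for $\widehat B_i$ follow by division.
\end{proof}

\section{Proofs of Theorems~\ref{thm:pool} and~\ref{thm:lower}}\label{sec:lower}

\subsection{Coupling}

\begin{proof}[Proof of Theorem~\ref{thm:pool}]
Feed the pooled queue with $\sum_{i\in\sO}J^i$. An overloaded queue never empties with probability $1-e^{-\zeta_ix_i}$, where $\zeta_i$ is the positive root of $r_i\zeta=\int(1-e^{-\zeta y})\nu_i(\dd y)$. This follows by stopping the martingale $\exp\{-\zeta_i(J^i_t-r_it)\}$. On the event that no overloaded queue ever empties, their total workload is $x_\sO+\sum_{i\in\sO}J^i_t-r_\sO t>0$ for all $t$. It then equals the workload of the pooled queue. The event has probability $\prod_{i\in\sO}(1-e^{-\zeta_ix_i})$.
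\end{proof}

We turn to Theorem~\ref{thm:lower}. Queues $3,\ldots,d$ add independent noise whose law does not depend on $\varepsilon$. This cannot increase total variation, so we take $d=2$. All constants below are uniform in $|\varepsilon|<1$.

The score for $\varepsilon$ based on all jobs in a time interval of length $\ell\ge1$ is
\[
\Lambda=\sum_{\text{jobs at queue }1}\frac{h\,\dd y}{\dd\nu_1^\varepsilon}(y)-\sum_{\text{jobs at queue }2}\frac{h\,\dd y}{\dd\nu_2^\varepsilon}(y).
\]
It is a centered compound Poisson variable with bounded jumps, so $\|\Lambda\|_4\le C\sqrt\ell$. For every bounded function $g$ of these jobs, $\frac{\dd}{\dd\varepsilon}\E g=\E[g\Lambda]$. We shall cut time into blocks, $\mathcal O(\sqrt n)$ of them on average, each carrying bounded Fisher information.

\subsection{The information in one block}

Consider $\ell$ consecutive steps. Let $\mathbf V=(V_1,\ldots,V_\ell)$ be the combined inputs to the two queues in these steps. Let $Z$ be the input to queue $1$ over the whole block.

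\begin{lemma}\label{lem:free}
$\|\E[\Lambda\mid\mathbf V,Z]\|_2\le C$, uniformly in $\ell$.
\end{lemma}

\begin{proof}
By density, it suffices to prove $|\frac{\dd}{\dd\varepsilon}\E g|\le C\|g\|_2$ for $g=g(\mathbf V,Z)$ smooth with compact support. Write $g'$ for the derivative in the last argument.

At each queue, split off an independent stream of \emph{red} jobs with L\'evy measure $c\,\dd y$ on $(0,\eta)$. Its law does not depend on $\varepsilon$. The remaining L\'evy measures still dominate $c\,\dd y$ on $(0,\eta)$. For the given $\varepsilon$ we can thus split off a second such stream, of \emph{blue} jobs.

For a bounded function $f$ on $(0,\eta)^2$, let
\[
\langle f\rangle_k^{\rm red}=c^{-2}\sum f(y_1,y_2),
\]
summed over the pairs of a red job at queue $1$ and a red job at queue $2$ that both arrive in step $k$. Define $\langle f\rangle^{\rm blue}_k$ likewise. For bounded $G$, the Mecke formula \cite[Chapter~4]{LP} gives
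\begin{equation}\label{eq:mecke}
\E\bigl[\langle f\rangle_k\,G(\mathbf V,Z)\bigr]=\iint f(y_1,y_2)\,\E\,G\bigl(\mathbf V+(y_1+y_2)e_k,\,Z+y_1\bigr)\,\dd y_1\dd y_2,
\end{equation}
where $e_k$ is the $k$th unit vector. This holds for either color, and also conditionally on all jobs not of that color.

Choose a smooth $\chi$ with compact support in $(0,\eta)^2$ and integral one. Put
\[
R=\frac1\ell\sum_k\langle\chi\rangle^{\rm red}_k,\qquad
R'=\frac1\ell\sum_k\langle\partial_2\chi-\partial_1\chi\rangle^{\rm red}_k,\qquad
M=\sum_k\langle h(y_1+y_2)\rangle^{\rm blue}_k .
\]
The summands in each sum are i.i.d. with finite variance. Their means are $1$, $0$ and $\int yh(y)\,\dd y=0$, respectively. Hence
\begin{equation}\label{eq:norms}
\|1-R\|_2\le C\ell^{-1/2},\qquad\|R'\|_2\le C\ell^{-1/2},\qquad\|M\|_2\le C\ell^{1/2}.
\end{equation}

Write $\E g=\E[(1-R)g]+\E[Rg]$. The first term has derivative $\E[(1-R)\Lambda'g]$, where $\Lambda'$ is the score of the jobs that are not red. This score is independent of $R$, and $\|\Lambda'\|_2\le C\sqrt\ell$. By \eqref{eq:norms} and Cauchy--Schwarz, the derivative is at most $C\|g\|_2$ in absolute value.

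For the second term, recall that $\int h=0$. Differentiating a compound Poisson law in the direction $h$ therefore convolves it with $h$. Thus
\begin{align*}
\frac{\dd}{\dd\varepsilon}\E[Rg]
&=\sum_k\int h(y)\,\E\bigl[R\,\{g(\mathbf V+ye_k,Z+y)-g(\mathbf V+ye_k,Z)\}\bigr]\dd y\\
&=\sum_k\iint h(y_1+y_2)\,\E\bigl[R\,g'(\mathbf V+(y_1+y_2)e_k,Z+y_1)\bigr]\dd y_1\dd y_2\\
&=\E[MRg'],
\end{align*}
by \eqref{eq:mecke} for the blue jobs.

Applying $\partial_{y_1}-\partial_{y_2}$ to $g(\mathbf V+(y_1+y_2)e_k,Z+y_1)$ gives $g'$ at the same point. Use \eqref{eq:mecke} for the red jobs, integrate by parts, and use \eqref{eq:mecke} again. This gives $\E[MRg']=\E[MR'g]$. Since $M$ and $R'$ are independent, \eqref{eq:norms} bounds the last expectation by $C\|g\|_2$.
\end{proof}

\begin{lemma}\label{lem:block}
Let the smaller of the two initial workloads be $x$, and suppose that $\ell=1$ or $\ell\le x^{3/2}$. Then
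\[
\bigl\|\E[\Lambda\mid W_1,\ldots,W_\ell,W^1_\ell]\bigr\|_2\le C,
\]
uniformly in $\ell$ and in the initial workloads.
\end{lemma}

\begin{proof}
For $\ell=1$ use $\|\Lambda\|_2\le C$. Otherwise let $H$ be the event that a queue empties during the block. Both loads are at least one, so $\log\E e^{-u(J^i_1-r_i)}\le Cu^2$ for $u\ge0$. The exponential martingale inequality gives
\[
\Prob(H)\le2e^{-x^2/(C\ell)}\le2e^{-\ell^{1/3}/C}.
\]

Let $g$ be a bounded function of $(W_1,\ldots,W_\ell,W^1_\ell)$. Off $H$ there is no reflection, so $g$ agrees there with a function $\widetilde g$ of $(\mathbf V,Z)$. Let $G=\{\Prob(H\mid\mathbf V,Z)\le1/2\}$. Then
\[
\Prob(G^c)\le2\Prob(H),\qquad \|\widetilde g\one_G\|_2^2\le2\,\E[\widetilde g^{\,2}\one_{H^c}]\le2\|g\|_2^2 .
\]
The difference $g-\widetilde g\one_G$ vanishes off $H\cup G^c$. By Lemma~\ref{lem:free} and H\"older's inequality,
\[
|\E[g\Lambda]|\le C\|g\|_2+3\|g\|_2\,\|\Lambda\|_4\,(3\Prob(H))^{1/4}\le C\|g\|_2 .\qedhere
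\]
\end{proof}

\subsection{Counting the blocks}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Adding observations cannot decrease total variation, so for \eqref{eq:TV} we may assume that $n$ is a power of two. Start with $(0,n]$, and recursively halve an interval $(k,k+2^j]$ whenever $j\ge1$ and
\[
\min(W^1_k,W^2_k)<2^{2j/3}.
\]
This yields blocks with endpoints $0=\tau_0<\tau_1<\cdots<\tau_K=n$, each satisfying the condition of Lemma~\ref{lem:block}. The block starting at $\tau_b$ is the longest dyadic subinterval of $(0,n]$ starting there that the rule does not halve. Its length is a function of $(\tau_b,W^1_{\tau_b},W^2_{\tau_b})$, so the $\tau_b$ are stopping times.

The number of blocks is one more than the number of halvings. By Lemma~\ref{lem:counts}(i),
\[
\E K\le1+\sum_{j=1}^{\log_2n}\Bigl(1+C\sum_{1\le q<n2^{-j}}\frac{2^{2j/3}}{\sqrt{q2^j}}\Bigr)
\le1+\log_2n+C\sqrt n\sum_{j\ge1}2^{-j/3}\le C\sqrt n .
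\]

Let $\Lambda_b$ be the score of block $b$, namely of $(\tau_{b-1},\tau_b]$, and set $\Lambda_b=0$ for $b>K$. Let $\mathcal G_b$ be generated by the total workloads at integer times in the first $b$ blocks and the individual workloads at their endpoints. The data are $\mathcal G_n$-measurable.

Given everything up to $\tau_b$, the law of the later blocks depends only on $\tau_b$ and the two workloads at that time. These are $\mathcal G_b$-measurable, so $\E[\Lambda_b\mid\mathcal G_n]=\E[\Lambda_b\mid\mathcal G_b]$. The latter variables are martingale differences. By the strong Markov property and Lemma~\ref{lem:block}, their conditional variances are at most $C\one_{\{b\le K\}}$. Therefore
\[
\Bigl\|\E\Bigl[\sum_b\Lambda_b\Bigm|\mathcal G_n\Bigr]\Bigr\|_2^2\le C\,\E K\le C\sqrt n .
\]
For every event $F$ determined by the data, it follows that $|\frac{\dd}{\dd\varepsilon}P^n_\varepsilon(F)|\le Cn^{1/4}$. This proves \eqref{eq:TV}.

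The last assertion follows as in the classical proof that superefficiency occurs only on null sets \cite{LeCam}. The map $\varepsilon\mapsto B^\varepsilon_i(w)$ is affine, with a slope $s\ne0$. Let $\delta_n=\delta n^{-1/4}$, and define
\[
f_n(\varepsilon)=P^n_\varepsilon\bigl\{\operatorname{dist}(B^\varepsilon_i(w),\mathcal B_n)\ge|s|\delta_n/2\bigr\}.
\]
A list of $L$ numbers misses at least one of $L+1$ disjoint intervals. By \eqref{eq:TV}, for a small enough $\delta>0$,
\begin{equation}\label{eq:list}
\sum_{j=0}^Lf_n(\varepsilon+j\delta_n)\ge1-CL^2\delta\ge\frac12
\end{equation}
whenever all arguments lie in $(-1,1)$.

Suppose that $f_n\to0$ on a set of positive measure, and choose a compact subset $E$ of positive measure. By dominated convergence and continuity of translation,
\[
\int_Ef_n(\varepsilon+j\delta_n)\,\dd\varepsilon\le\int_Ef_n(\varepsilon)\,\dd\varepsilon+\operatorname{Leb}\bigl((E+j\delta_n)\setminus E\bigr)\to0
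\]
for each $j$. This contradicts \eqref{eq:list}.
\end{proof}

\section{Discussion}\label{sec:discussion}

The results have a common explanation. While two queues are both busy, their total responds only to their combined input. What separates one from the other is its visits to zero. A stable queue is empty at a number of observation times of order $n$, a critical queue at a number of order $\sqrt n$, and an overloaded queue at finitely many. One queue can always be found by subtraction, which is why no loss appears for a single queue. Reflection, which is screened out in \cite{JK}, is thus the source of information when several queues are added together.

Theorem~\ref{thm:upper} concerns a fixed system and gives bounds in probability. It does not bound the expected loss, and its constants are not uniform as a load approaches one or as two types of queue approach each other. The screened patterns become very rare as $d$ grows, so the estimator establishes what is attainable and is not tuned for small samples. Continuity of the $B_i$ and Assumption~\ref{as:r} are used to interpret the markers, and we do not know whether they are necessary. We have proved optimality of $n^{-1/4}$ only under \eqref{eq:overlap}.

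Two questions seem natural. The first is the transition between the three regimes when the loads tend to one with $n$. The second is whether the total workload also determines the routing of a fluid network, where the queues are no longer independent.

\end{document}
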